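# Sharp threshold for clustering tensors with polynomially many blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian tensor block model, each of the $r$ modes of an $n\times\dots\times n$ array is split into $k$ hidden blocks, and the mean of an entry is read from a core tensor. We determine the sharp threshold for exact recovery of the blocks for $k$ as large as $n^{1-\gamma}$, for any fixed $\gamma>0$. The core is known, and its slices have comparable norms and distances. It is otherwise arbitrary when $k=o(\sqrt n)$. For larger $k$, the achievability part also asks that it have few approximate symmetries.

The threshold is the point at which a variational potential, which involves one index per mode, crosses $1/n$. For diagonal or random cores with $k=n^{\alpha}$, it corresponds to an energy of $\max\{4(1+\alpha),2r\alpha\}\log n$ per slice. In particular, the genie-aided test that governs models with few blocks can give the wrong answer.

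The proofs combine a Gaussian comparison between energies of labelings with a formula for the conditional entropy whose relative error is uniform over cores and over $k\le n^{1-\gamma}$.

## Introduction

**Clustering several modes at once.** Consider a noisy array indexed by several kinds of objects, such as users, items and contexts. The objects of each kind fall into hidden blocks, and the mean of an entry depends only on the blocks of its indices. *How strong must the signal be for every object to be placed in its block, when the blocks are small and numerous?*

For matrices this is biclustering. For higher orders, the tensor block model was studied in [WZ19, CGS+20, HLWZ22]. These works give consistent estimators and bounds on the signal strength that clustering requires, but no sharp constant.

**Few blocks and many blocks.** With a bounded number of blocks, sharp results are known for general graph block models [AS15], for bipartite and non-binary variants [ZA20, ADL22], and for hypergraphs [KBG17, ZT23, DW23]. They share one principle. Suppose a genie reveals all labels but one. Exact recovery becomes possible when the last label can be guessed with error probability below about $1/n$.

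The extension to communities of sublinear size is among the open problems of the survey [Abb18]. For planted partitions with a growing number of clusters, [CX16] gives the threshold up to constant factors. For a single small community, [HWX17] shows that a second, global condition is needed. To our knowledge, no sharp threshold was known for general tensor block models with polynomially many blocks.

**The Gaussian tensor block model.** Fix $r\ge2$ and a known *core* $M:[k]^r\to\mathbb R$. A *labeling* is a family $\sigma=(\sigma^m_i)_{m\in[r],i\in[n]}$ with values in $[k]$. Put $s=n/k$ and
$$M[\sigma]_{i_1,\dots,i_r}=n^{-(r-1)/2}M(\sigma^1_{i_1},\dots,\sigma^r_{i_r}).$$
The true labels are independent and uniform. We observe
$$Y=\sqrt\lambda\,M[\sigma]+Z,\tag{1}$$
where $Z$ has independent standard Gaussian entries. *Exact recovery* means finding the $r$ partitions. *Almost exact recovery* means misplacing $o(n)$ indices with high probability, up to renaming the blocks.

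Functions of labels carry the $L^2$ norm $\|\cdot\|$ of the uniform probability measure. Let $M^m_a$ be the slice of $M$ whose $m$-th label is $a$, and let $G_m$ be the $k\times k$ Gram matrix of these slices. We assume that for some constants $\gamma,L>0$, all $m$ and all $a\neq b$,
$$2\le k\le n^{1-\gamma},\quad \|M^m_a\|^2\le L\log n,\quad \|M^m_a-M^m_b\|^2\ge L^{-1}\log n,\quad L^{-1}\le\lambda\le L.\tag{A}$$
The factor $\log n$ only normalizes $\lambda$.

For an $r$-tuple $\pi$ of permutations of $[k]$, let $M\circ\pi$ be the relabeled core. Let $\mathcal N(u)$ be the number of *distinct tensors* $M\circ\pi$ with $n\|M\circ\pi-M\|^2\le u$. Achievability also uses
$$\log\mathcal N(u)=o(u)\quad\text{uniformly for }u\ge s\log n.\tag{B}$$
Exact symmetries do not increase $\mathcal N$. Since $\mathcal N\le(k!)^r$, **every core satisfies (B) when $k=o(\sqrt n)$**.

**The potential.** For a $k\times k$ matrix $R\succeq0$, consider the channel $y=R^{1/2}e_a+z$, with $a$ uniform in $[k]$ and $z$ standard Gaussian. Put
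$$h(R)=H(a\mid y),\qquad D(R)=\mathbb E\,\mathrm{Cov}(e_a\mid y).$$
Given $R_1,\dots,R_r$, take independent pairs $(a_m,y_m)$ from these channels and define
$$\Psi(\lambda)=\sup_{R_1,\dots,R_r\succeq0}\Big\{\sum_{m}\Big(h(R_m)+\tfrac12\langle R_m,D(R_m)\rangle\Big)-\tfrac\lambda2\,\mathbb E\,\mathrm{Var}\big(M(a_1,\dots,a_r)\mid y_1,\dots,y_r\big)\Big\}.$$
This function is nonincreasing. Set
$$\lambda_c=\inf\{\lambda:\Psi(\lambda)\le1/n\}.$$

For fixed $k$, formulas of this type give the limit of $H(\sigma\mid Y)/n$ [CMX22]. Versions for matrices of slowly growing rank appear in [Ree20, BKR24]. Here $k$ may be almost linear in $n$, and the relevant values of $\Psi$ lie far below the precision of such limits.

### Main results

**Theorem 1 (Achievability part).** *Assume (A) and (B). If $\lambda\ge(1+\varepsilon)\lambda_c$ for a fixed $\varepsilon>0$, some estimator achieves exact recovery with probability $1-o(1)$.*

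**Theorem 2 (Converse part).** *Assume (A). If $\lambda\le(1-\varepsilon)\lambda_c$ for a fixed $\varepsilon>0$, every estimator achieves exact recovery with probability $o(1)$.*

**Theorem 3 (Entropy and almost exact recovery).** *Uniformly over all cores with $k\le n^{1-\gamma}$ and all $\lambda$,*
$$0\le \tfrac1nH(\sigma\mid Y)-\Psi(\lambda)\le o(1)\,\lambda\|M\|^2.$$
*Under (A), almost exact recovery is possible if $\Psi((1-\varepsilon)\lambda)=o(\log n)$ for a fixed $\varepsilon>0$, and only if $\Psi(\lambda)=o(\log n)$.*

**Corollary 1 (Incoherent cores).** *Suppose that $\log k/\log n\to\alpha\in[0,1)$ and that $G_m(a,b)=(\mathbf 1_{a=b}+o(1))\log n$ uniformly. Then*
$$\lambda_c\to\max\{4(1+\alpha),\,2r\alpha\},$$
*and the threshold for almost exact recovery is $2r\alpha$. The condition on $G_m$ and condition (B) hold for the diagonal core $\sqrt{k^{r-1}\log n}\,\mathbf 1\{a_1=\dots=a_r\}$. They also hold with high probability for a core with independent $N(0,\log n)$ entries when $k\to\infty$.*

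The value $4(1+\alpha)$ is the genie threshold. For these cores it is therefore correct at every $\alpha<1$ when $r\le4$, and wrong as soon as $\alpha(r-2)>2$.

**Scope and computational limits.** Our results are information-theoretic: the estimator uses the core and takes exponential time. We do not determine the threshold for cores that violate (B), although Theorems 2 and 3 apply to them.

### Paper organization

Section 1 introduces the relative energy of a labeling, controls the covariances of these energies, and proves two entropy bounds. Section 2 proves Theorem 1 and Section 3 proves Theorem 2. The remaining proofs are in Appendix A.

Several ideas come from earlier work. Comparing the energies at a given distance from the truth with a simpler Gaussian process is how [Gan22] improves the union bound for graph alignment. Joint convexity of the entropy is central in [CMX22]. Our comparison of a system with its independent copies is related to [GT02] and to spatial coupling [GMU16]. Perturbation by a weak side channel goes back to [Mon08], and the final leave-one-out step follows [GMZZ17].

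## 1. Preliminaries

### 1.1. Definitions and notations

Logarithms are natural and $|\cdot|$ is the Euclidean norm. Unless stated otherwise, constants $C,c>0$ depend only on $r,\gamma,L,\varepsilon$.

**Labelings and couplings.** Put $\xi=n^{-\gamma/3}$. A labeling is *balanced* if all its blocks have size in $[(1-\xi)s,(1+\xi)s]$. By Chernoff's bound, $\sigma$ is balanced with probability $1-n^{-\omega(1)}$.

A *coupling* $\nu$ is the law of $r$ independent pairs of labels $(a_m,b_m)$. Define
$$\rho(\nu)=\sum_m\nu(a_m\ne b_m),\qquad f_{m,c}=k\,\nu\big(a_m\ne b_m,\ c\in\{a_m,b_m\}\big).$$
Thus $k^{-1}\sum f_{m,c}=2\rho(\nu)$. The *empirical coupling* of two labelings $\sigma,\tau$ draws $(\sigma^m_i,\tau^m_i)$ at an independent uniform index $i$ in each mode. For any two cores it satisfies
$$|M[\sigma]-M'[\tau]|^2=n\,\mathbb E_\nu(M(a)-M'(b))^2.$$
If all label probabilities under $\nu$ are at most $3/k$, the bound on slice norms gives
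$$\mathbb E_\nu(M(a)-M(b))^2\le C\rho(\nu)\log n.\tag{2}$$

**Gaussian channels.** We use the following fact [PP09, RPD18].

**(F1)** For a finitely supported random vector $x$, the map $R\mapsto H(x\mid R^{1/2}x+z)$ is convex and continuously differentiable on the positive semidefinite cone. Its gradient is $-\frac12\mathbb E\,\mathrm{Cov}(x\mid R^{1/2}x+z)$.

A channel with matrix $R$ can be simulated from one with matrix $R'\succeq R$. Observing $v(a)+z$ is equivalent to using the Gram matrix of the vectors $v(a)$. We write $e(R)$ for the Bayes error probability of the label, so that $e(R)\le h(R)$.

An *error matrix* is a matrix $D=\mathbb E\,\mathrm{Cov}(e_a\mid y)$, where $y$ is any observation of a uniform label $a$. Then $Q=I/k-D\succeq0$ is the joint law of $a$ and a posterior sample $b$. For any vectors $v(a)$ with Gram matrix $R$,
$$\langle R,D\rangle=\tfrac12\mathbb E|v(a)-v(b)|^2.$$
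A tuple $\mathbf D=(D_1,\dots,D_r)$ of error matrices thus defines a *posterior coupling*, for which $f_{m,c}=2k(D_m)_{cc}$. For a vector-valued function $\Phi$ of some of the labels, put
$$\mathcal M_\Phi(\mathbf D)=\tfrac12\mathbb E|\Phi(a)-\Phi(b)|^2.$$
This is the minimum mean square error of $\Phi(a)$ given independent observations of the labels. Write $\mathcal M=\mathcal M_M$.

Each $\mathcal M_\Phi$ is a sum of values of the quadratic form $(I/k)^{\otimes r}-\bigotimes_mQ_m$. Hence it is nondecreasing in each $D_m$. Monotonicity and telescoping of the tensor product give
$$\max_m\langle G_m,D_m\rangle\le\mathcal M(\mathbf D)\le\sum_m\langle G_m,D_m\rangle.\tag{3}$$

**Lemma 1.** *Let $h^*(D)=\inf_{R\succeq0}\{h(R)+\frac12\langle R,D\rangle\}$. With the supremum taken over tuples of error matrices,*
$$\Psi(\lambda)=\sup_{\mathbf D}\Big\{\sum_mh^*(D_m)-\tfrac\lambda2\mathcal M(\mathbf D)\Big\}.\tag{4}$$
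*Moreover,*
$$\sum_mh(\lambda G_m)\le\Psi(\lambda)\le\sum_mh(\lambda G_m/r).\tag{5}$$

*Proof.* By (F1), $h^*(D(R))=h(R)+\frac12\langle R,D(R)\rangle$. This gives "$\le$" in (4).

Conversely, fix $\mathbf D$ and $\zeta>0$. Let $R_m$ minimize the coercive function $h(R)+\frac12\langle R,D_m+\zeta I\rangle$. The optimality conditions on the cone are
$$D(R_m)\preceq D_m+\zeta I,\qquad \langle R_m,D(R_m)\rangle=\langle R_m,D_m+\zeta I\rangle.$$
The second gives $h^*(D_m)\le h^*(D(R_m))$. The first gives $\mathcal M(D(R_1),\dots,D(R_r))\le\mathcal M(\mathbf D)+O_M(\zeta)$. Let $\zeta\to0$.

For the lower bound in (5), take $R_m=\lambda G_m$ in the definition of $\Psi$. For the upper bound, take $R=\lambda G_m/r$ in the definition of $h^*(D_m)$. In both cases use (3). ∎

**Gaussian maxima.** Let $\mathcal C$ be a finite set, $U_\tau,\tilde U_\tau$ vectors, and $c_\tau$ real numbers. We use two standard facts [AT07, Chapter 2].

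**(F2)** If all $|U_\tau|^2\le v$, then $\mathbb E\max_\tau\langle Z,U_\tau\rangle\le\sqrt{2v\log|\mathcal C|}$. Each tail of $\max_\tau(\langle Z,U_\tau\rangle+c_\tau)$ at distance $x$ from its mean has probability at most $e^{-x^2/2v}$.

**(F3)** If $|U_\tau-U_{\tau'}|^2\le|\tilde U_\tau-\tilde U_{\tau'}|^2+b$ for all $\tau,\tau'$, then
$$\mathbb E\max_\tau(\langle Z,U_\tau\rangle+c_\tau)\le\mathbb E\max_\tau(\langle\tilde Z,\tilde U_\tau\rangle+c_\tau)+\sqrt{b\log|\mathcal C|}.$$
This is the Sudakov–Fernique inequality, applied after adding independent $N(0,b/2)$ variables to the second process.

### 1.2. Maximum likelihood, relative energy of labelings

Given the truth $\sigma$, put
$$U(\tau)=M[\tau]-M[\sigma],\qquad\Delta(\tau)=|U(\tau)|^2,\qquad X(\tau)=\langle Z,U(\tau)\rangle-\tfrac12\Delta(\tau).$$
Thus $-X(\tau)$ is the energy of $\tau$ relative to the truth at $\lambda=1$. At $\lambda=\beta^2$, the log-likelihood ratio of $\tau$ against $\sigma$ is
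$$\beta X(\tau)-\tfrac12\beta(\beta-1)\Delta(\tau).\tag{6}$$

**Lemma 2.** *Assume (A), and let $\sigma,\sigma'$ be balanced. There is a relabeling $\pi$ such that $\tau=\pi^{-1}\circ\sigma'$ differs from $\sigma$ in at most $C\Delta(\sigma')/\log n$ positions, and $n\|M\circ\pi-M\|^2\le C\Delta(\sigma')$.*

*Proof.* Fix a mode. The slice of $M[\sigma]$ at an index depends only on the label $a$ of that index. Call it $v_a$, and define $v'_b$ from $M[\sigma']$ in the same way. Within each family, squared distances are at least $\log n/(2L)$. Hence the pairs with $|v_a-v'_b|^2<\log n/(8L)$ form a partial matching. Extend it to a permutation $\pi_m$.

Every $i$ with $\sigma'^m_i\ne\pi_m(\sigma^m_i)$ contributes at least $\log n/(8L)$ to $\Delta(\sigma')$. This proves the first claim. Put $M'=M\circ\pi$, so that $M'[\tau]=M[\sigma']$. By (2) and the triangle inequality, $|M'[\sigma]-M[\sigma]|^2\le C\Delta(\sigma')$. The second claim follows because $\sigma$ is balanced. ∎

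### 1.3. Covariance structure of relative energies

We separate the blocks that contain a substantial fraction of errors from the others. Given $S\subseteq[r]\times[k]$, call label $c$ of mode $m$ *heavy* if $(m,c)\in S$, and *light* otherwise.

Fix $\eta\in(0,1/8)$. A coupling is *$(S,\delta,\rho)$-sparse* if $\rho(\nu)\le\rho$, $|S|\le2k\rho/\delta$, every light label has $f_{m,c}<\delta$, and
$$k^{-1}\sum_{\rm light}f_{m,c}\mathbf 1\{f_{m,c}\ge\delta^6\}\le2\eta\rho.$$
Such a coupling satisfies, for all weights $w_{m,c}\in[0,1]$,
$$k^{-1}\sum_{\rm light}f_{m,c}w_{m,c}\le2\eta\rho+\delta^6k^{-1}\sum w_{m,c}.\tag{7}$$

**Lemma 3.** *Every coupling with $\rho(\nu)\le\rho$ is $(S,\delta,\rho)$-sparse for some $S$ and some $\delta\in\{\eta^{6^\ell}:\ell=0,\dots,\lfloor1/\eta\rfloor\}$.*

*Proof.* The intervals $[\delta^6,\delta)$ are disjoint and there are at least $1/\eta$ of them. So the values $f_{m,c}$ in one of them contribute at most $2\eta\rho$ to $k^{-1}\sum f_{m,c}$. Take this $\delta$ and $S=\{f_{m,c}\ge\delta\}$. ∎

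The next lemma says that errors interact only through heavy labels. For a core $K$ and a nonempty $T\subseteq[r]$, define $K_T(a_T)\in L^2([k]^{T^c})$ by
$$K_T(a_T)(c)=K(a_T,c)\,\mathbf 1\{\text{all labels in }c\text{ are light}\}\,\mathbf 1\{|T|=1\text{ or all labels in }a_T\text{ are heavy}\}.$$
Put
$$d_S(K,K';\nu)^2=\sum_{T\ne\emptyset}\mathbb E_\nu\|K_T(a_T)-K'_T(b_T)\|^2.$$
Let $K_m^+(a)=K^m_a-K_{\{m\}}(a)$. This is the part of a slice on which some other label is heavy.

Let $M'$ be a relabeling of $M$. Let $M''$ equal $M$ where all labels are light, and $M'$ elsewhere. Define
$$w_{m,c}=\frac{\|M_m^+(c)\|^2+\|M_m'^{+}(c)\|^2}{2L\log n}\in[0,1].$$
Summing the squared norms of the heavy slices gives
$$\sum w_{m,c}\le r|S|.\tag{8}$$

**Lemma 4 (Decoupling).** *Assume (A), and let $\theta\le1/4$. Suppose that all label probabilities under $\nu$ lie in $[(1-\theta)/k,(1+\theta)/k]$, and that $f_{m,c}\le\theta$ for light labels. Put $d^2=\mathbb E_\nu(M(a)-M'(b))^2$ and $V=\|M'-M''\|$. Then $V\le Cd$ and*
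$$\Big|d-\sqrt{d_S(M,M'';\nu)^2+V^2}\Big|^2\le C\theta d^2+C\log n\Big(\theta\rho(\nu)+k^{-1}\sum_{\rm light}f_{m,c}w_{m,c}\Big).$$

The proof is in Appendix A.1.

### 1.4. Two entropy bounds

**Lemma 5.** *In model (1), reveal the labels of all but $n'$ fixed indices in each mode. Then $H(\sigma\mid Y,\text{revealed labels})\ge n'\Psi(\lambda n/n')$.*

*Proof.* Give each hidden label of mode $m$ a side channel with matrix $R_m$. By (F1), the conditional entropy is jointly convex in $(\lambda,\mathbf R)$.

At $(0,\mathbf R)$ its value is $n'\sum h(R_m)$ and its gradient in $R_m$ is $-\frac{n'}2D(R_m)$. Its derivative in $\lambda$ is at least $-\frac n2\mathcal M(D(R_1),\dots,D(R_r))$, because revealing a label only reduces mean square errors. Evaluate the tangent plane at $(\lambda,0)$ and optimize over $\mathbf R$. ∎

We need the upper bound in a larger class of models. For each $T\subseteq[r]$ with $|T|\ge2$, let $\Phi_T$ map $[k]^T$ to a Euclidean space. The *system of size $N$* has $N$ independent uniform labels per mode. Each label of mode $m$ is seen through a channel with matrix $R_m$. For each $T$ and each tuple in $[N]^T$, we also see $\sqrt t\,N^{-(|T|-1)/2}\Phi_T$ evaluated at the labels of the tuple, in standard Gaussian noise.

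Let $H_N(t,\mathbf R)$ be the conditional entropy of the labels divided by $N$. Put $A=\sum_T\mathbb E|\Phi_T|^2$. By (F1), $-A/2\le\partial_tH_N\le0$.

**Proposition 1.** *If $k\le N^{1-\gamma}$, there are error matrices $D_m\preceq D(R_m)$ such that*
$$H_N(1,\mathbf R)\le\sum_mh^*(D_m)-\frac12\sum_m\langle R_m,D_m\rangle-\frac12\sum_T\mathcal M_{\Phi_T}(\mathbf D)+o(1)A.$$
*The $o(1)$ is uniform in $k$, $\Phi$ and $\mathbf R$.*

*Proof.* **Step 1: uniform allocation is best.** For each $T$, the signal-to-noise ratios of the tuples sum to $tN$. Redistribute this budget among the tuples in any way. Permuting the indices within each mode preserves the entropy, and averaging over these permutations restores the uniform allocation. By (F1), the redistributed system has entropy at least $NH_N(t,\mathbf R)$.

In particular, comparison with $r$ independent copies gives $H_{rN}\le H_N$.

**Step 2: choice of a size and a perturbation.** Fix an integer $q\ge2$. Put $\kappa=q^{-2}$, $J=q^3$ and $N_j=r^j\lfloor Nr^{-2J}\rfloor$. With $c$ uniform on $[k]^{T\setminus\{m\}}$, define
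$$\Gamma_{m,T}(a,b)=\mathbb E\langle\Phi_T(a,c),\Phi_T(b,c)\rangle,\qquad\Gamma_m=\sum_{T\ni m}\Gamma_{m,T},\qquad R^u_m=R_m+u\Gamma_m.$$
Let $D_m^{j,u}$ be the error matrix of one label of mode $m$ in the system of size $N_j$ with parameters $(1,\mathbf R^u)$.

The quantity $g_j(u)=\sum_m\langle\Gamma_m,D_m^{j,u}\rangle$ is nonincreasing in $u$ and lies in $[0,rA]$. The quantity $H_{N_j}(1+\kappa,\mathbf R^u)$ is nonincreasing in $j$ and varies by at most $A$. Average over $0\le j<J$ and $u\in\{0,2\kappa,\dots,2(q-1)\kappa\}$. By Markov's inequality, some pair $(j,u)$ satisfies both
$$g_j(u)-g_j(u+2\kappa)\le\frac{3rA}q,\qquad H_{N_j}(1+\kappa,\mathbf R^u)-H_{N_{j+1}}(1+\kappa,\mathbf R^u)\le\frac{3A}J.\tag{9}$$
Fix this pair and set $D_m=D_m^{j,u}$, which satisfies $D_m\preceq D(R_m)$.

Split a system of size $N$ into copies of size $N_j$ and a remainder of relative size at most $r^{-J}$. Step 1 and the bound $g_j\le rA$ give
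$$H_N(1,\mathbf R)\le H_{N_j}(1,\mathbf R^u)+CA/q.\tag{10}$$

**Step 3: joining independent copies.** Take $r$ independent copies of the chosen system, indexed by $\mathbb Z_r$. For each $T$ and $p\in\mathbb Z_r$, also observe every *cross tuple* whose index in mode $m\in T$ lies in copy $p+m$. Use signal-to-noise ratio $vN_j^{-(|T|-1)}$ for these tuples.

Let $E(v)$ be the sum over $T$ of the minimum mean square error of $\Phi_T$ at one cross tuple. The indices of a cross tuple lie in different copies, so $E(0)=\sum_T\mathcal M_{\Phi_T}(\mathbf D)$. We claim that
$$E(0)-E(\kappa)\le r\big(g_j(u)-g_j(u+2\kappa)\big)+o(1)A.\tag{11}$$

Fix a cross tuple. Let $x_m$ be the indicator vectors of its labels and $\hat x_m$ their posterior means at $v=0$. Extend $\Phi_T$ multilinearly and write
$$\Phi_T(x)-\Phi_T(\hat x)=\sum_{m\in T}\ell_m(x_m-\hat x_m),\qquad\ell_m(\cdot)=\Phi_T(x_{<m},\cdot,\hat x_{>m}).$$
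The drop in error is the squared $L^2$ norm of the conditional expectation of this sum, given the data at $v=\kappa$. It is at most $r$ times the sum of the corresponding quantities for the summands.

For the $m$-th summand, condition further on all labels of the copies that do not contain $x_m$. This can only increase the norm. Given the labels and data of those copies, $\ell_m$ is fixed. The cross observations become side channels on the remaining copy, with matrices $\kappa\hat\Gamma_{m'}$. Here $\hat\Gamma_{m'}$ is $\Gamma_{m'}$ computed with empirical label frequencies.

With probability $1-N^{-\omega(1)}$ all these frequencies are at most $2^{1/r}/k$, so that $\hat\Gamma_{m'}\preceq2\Gamma_{m'}$. On this event the conditional squared norm is at most
$$\big\langle\ell_m^*\ell_m,\ D_m^{j,u}-D_m^{j,u+2\kappa}\big\rangle.$$
Off this event it is at most $\max|\Phi_T|^2\le k^rA$. Finally, $\mathbb E\,\ell_m^*\ell_m\preceq\Gamma_{m,T}$ by Jensen's inequality and independence of the copies. Summing over $m$ and $T$ proves (11).

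**Step 4: conclusion.** The joined system at $v=\kappa$ has the budget of a uniform system with $t=1+\kappa$. By Step 1, (F1) and monotonicity of $E$,
$$H_{N_{j+1}}(1+\kappa,\mathbf R^u)\le H_{N_j}(1,\mathbf R^u)-\tfrac\kappa2E(\kappa).$$
Together with (9), (11) and convexity in $t$, this gives
$$\partial_tH_{N_j}(1,\mathbf R^u)\le-\tfrac12E(0)+(C/q+o(1))A.$$
Evaluate the tangent plane of $H_{N_j}$ at $(1,\mathbf R^u)$ at an arbitrary point $(0,\mathbf R')$:
$$H_{N_j}(1,\mathbf R^u)\le\sum_m\Big(h(R'_m)+\tfrac12\langle R'_m-R_m^u,D_m\rangle\Big)+\partial_tH_{N_j}(1,\mathbf R^u).$$
Minimize over $\mathbf R'$, and use $R_m^u\succeq R_m$ and (10). Since $q$ is arbitrary, the proposition follows. ∎

## 2. Achievability result

In this section we assume (A) and (B). Put $\beta^2=1+\varepsilon/2$. After multiplying $M$ by a bounded factor, we may assume that
$$\lambda=\beta^2,\qquad\Psi(1)\le1/n.\tag{12}$$
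By (5), $e(G_m)\le1/n$ for every $m$.

### 2.1. Limits of the union bound

For the diagonal core, there are about $k^{rn}$ labelings unrelated to $\sigma$. Each has $\Delta\approx2n\log n$ and beats $\sigma$ with probability about $e^{-\lambda\Delta/8}$. A union bound therefore requires $\lambda>4r\alpha$, twice the value $2r\alpha$ in Corollary 1.

We instead compare the energies with those of a decoupled system. The maximum for that system is controlled by its conditional entropy. Its interactions involve only heavy labels, so the error in Proposition 1 is small even when few blocks are wrong.

### 2.2. Comparison with a decoupled system

**Proposition 2.** *Fix $\zeta\in(0,1)$ and a balanced $\sigma$. With probability $1-n^{-\omega(1)}$, every balanced $\sigma'$ with $\Delta(\sigma')\ge\zeta s\log n$ satisfies $X(\sigma')\le\zeta\Delta(\sigma')$.*

*Proof.* Fix a small $\eta>0$. The constants $C$ below do not depend on $\eta$ or $\zeta$. By (2), it suffices to treat $O(\log n)$ shells $u\le\Delta(\sigma')\le2u$ with $u\ge\zeta s\log n$.

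**Step 1: reduction to one class.** By Lemma 2, $M[\sigma']=M'[\tau]$, where $M'$ is one of at most $\mathcal N(Cu)$ cores. The empirical coupling $\nu_\tau$ of $(\sigma,\tau)$ satisfies
$$\rho(\nu_\tau)\le\rho:=\frac{Cu}{n\log n}.$$
Note that $n\rho\to\infty$. By Lemma 3, $\nu_\tau$ is $(S,\delta,\rho)$-sparse for some $S$ and $\delta$. Since $|S|\log(rk)\le Cu/(\delta s)$, condition (B) shows that there are $e^{o(u)}$ triples $(M',S,\delta)$.

Fix a triple. Let $\mathcal C$ be the set of the corresponding labelings $\tau$, and put $U_\tau=M'[\tau]-M[\sigma]$. Then $\log|\mathcal C|\le Cu$. We will prove
$$\mathbb E\max_{\tau\in\mathcal C}\big(\langle Z,U_\tau\rangle-\tfrac12|U_\tau|^2\big)\le C\eta^{1/4}u.\tag{13}$$
For small $\eta$, (F2) then shows that this maximum exceeds $\zeta u$ with probability at most $e^{-\zeta^2u/16}$. A union bound over triples and shells finishes the proof.

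**Step 2: the decoupled system.** Take $\Phi_T=M_T$ for $|T|\ge2$. These functions are supported on heavy labels, so $A\le C\rho\delta^{-1}\log n$.

For mode $m$, consider first the channel with signal
$$\big(M_{\{m\}}(a),\ \mathbf 1\{a\text{ light}\}M_m^+(a)\big).$$
For a light label, this is the whole slice $M^m_a$. The Bayes rule for $G_m$ therefore errs on this channel with probability at most $1/n+|S|/k$. A posterior sample errs at most twice as often. So the posterior coupling of these channels has $\rho(\nu)\le C\rho/\delta$.

Let $B$ be the set of light labels for which this coupling has $f_{m,c}>\delta^4$. Then $|B|\le Ck\rho\delta^{-5}$. Put
$$\psi_m(a)=\big(\mathbf 1\{a\text{ light}\}M_m^+(a),\ 4\sqrt{\log n}\,\mathbf 1\{(m,a)\in B\}\,e_a\big),$$
and let $R_m$ be the Gram matrix of the vectors $(M_{\{m\}}(a),\psi_m(a))$. For $(m,c)\in B$, the last component tests whether $a=c$ with error at most $n^{-2}$. Hence $D(R_m)_{cc}\le n^{-2}$.

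It follows that every tuple of error matrices $D_m\preceq D(R_m)$ has a posterior coupling $\nu$ with $\rho(\nu)\le C\rho/\delta$, and with $f_{m,c}\le\delta^4$ for all light labels. Apply Lemma 4 to $\nu$ with both cores equal to $M$ and $\theta=\delta^4$. Using (2) and (8), we get
$$\sum_m\langle R_m,D_m\rangle+\sum_{|T|\ge2}\mathcal M_{\Phi_T}(\mathbf D)\ge\tfrac12d_S(M,M;\nu)^2\ge\mathcal M(\mathbf D)-C\delta\rho\log n.$$
Set $N=\lceil(1+3\xi)n\rceil$. Proposition 1, (4) and (12) yield
$$NH_N(1,\mathbf R)\le N\big(\Psi(1)+C\delta\rho\log n+o(1)A\big)\le C\eta u.\tag{14}$$

**Step 3: from entropy to a maximum.** Let $\Theta(\tilde\sigma)$ be the vector of noiseless observations of this system under the labeling $\tilde\sigma$. Define $\Theta''$ in the same way, replacing every $M_T$ by $M''_T$ and keeping the maps $\psi_m$.

Let $p$ and $p''$ be the densities of the data in the two systems, with labels averaged out. Given $\tilde Y=\Theta(\tilde\sigma)+\tilde Z$, define
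$$W=\log\sum_{\tilde\tau}\exp\Big(\langle\tilde Z,\Theta''(\tilde\tau)-\Theta(\tilde\sigma)\rangle-\tfrac12|\Theta''(\tilde\tau)-\Theta(\tilde\sigma)|^2\Big).$$
By Bayes' formula,
$$W=\log\frac{p''(\tilde Y)}{p(\tilde Y)}-\log\mathbb P(\tilde\sigma\mid\tilde Y).$$
The density ratio has mean one, so $\mathbb EW_+\le1+NH_N(1,\mathbf R)$.

With probability at least $1/2$, all blocks of $\tilde\sigma$ have size in $[(1+\xi)s,(1+5\xi)s]$. By (14), some such $\tilde\sigma$ has $\mathbb E[W\mid\tilde\sigma]\le C\eta u$. After reordering its indices, $\tilde\sigma$ extends $\sigma$.

Extend each $\tau\in\mathcal C$ to $\tilde\tau$ by the labels of $\tilde\sigma$, and put $\tilde U_\tau=\Theta''(\tilde\tau)-\Theta(\tilde\sigma)$. Then
$$\mathbb E\max_{\tau\in\mathcal C}\big(\langle\tilde Z,\tilde U_\tau\rangle-\tfrac12|\tilde U_\tau|^2\big)\le C\eta u.\tag{15}$$

**Step 4: comparison of the two processes.** We bound the three parts of $|\tilde U_\tau|^2$.

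- An added index contributes only if its label is heavy. Observations involving added indices therefore contribute at most $C\xi s|S|\log n=o(u)$.
- The maps $\psi_m$ contribute at most $Cs\log n\sum_{\rm light}f_{m,c}(w_{m,c}+\mathbf 1_B(m,c))$. By (7), (8) and the bound on $|B|$, this is at most $C\eta u$.
- The remaining observations contribute at most $n\,d_S(M,M'';\nu_\tau)^2$.

Lemma 4 with $\theta=\delta$, together with (7) and (8), now gives $nV^2\le Cu$ and
$$|\tilde U_\tau|^2\le|U_\tau|^2+C\sqrt\eta\,u.\tag{16}$$

Next let $\nu$ be the empirical coupling of $\tau,\tau'\in\mathcal C$. Each of its quantities $f_{m,c}$ is at most the sum of those of $\nu_\tau$ and $\nu_{\tau'}$. Lemma 4 with both cores equal to $M'$ and $\theta=2\delta$ gives
$$|U_\tau-U_{\tau'}|\le\sqrt n\,d_S(M',M';\nu)+C\sqrt{\eta u}.$$
Replacing $M'$ by $M''$ affects only terms with $|T|=1$ in which a light label is moved. It therefore changes $d_S$ by at most $C\sqrt\delta\,V$. Also,
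$$|\tilde U_\tau-\tilde U_{\tau'}|^2\ge(1-C\xi)\,n\,d_S(M'',M'';\nu)^2.$$
Since $|U_\tau-U_{\tau'}|^2\le8u$, we conclude that
$$|U_\tau-U_{\tau'}|^2\le|\tilde U_\tau-\tilde U_{\tau'}|^2+C\sqrt\eta\,u.$$
Now (F3), (15), (16) and $\log|\mathcal C|\le Cu$ give (13). ∎

### 2.3. Classifying each index

**Lemma 6.** *Under (12), $e(t^2G_m)=o(1/n)$ for every fixed $t>1$.*

*Proof.* In the channel $G_m$, label $a$ is decoded correctly when the noise lies in a convex set $K_a$. This set has Gaussian measure at least $1-k/n\ge1/2$. By (A), it contains a centered ball of radius $c\sqrt{\log n}$.

In the channel $t^2G_m$ the corresponding set is $tK_a$. By convexity, it contains the $(t-1)c\sqrt{\log n}$-neighborhood of $K_a$. Gaussian isoperimetry [AT07] states that if a set has complement of measure $\bar F(x)$, then its $y$-neighborhood has complement of measure at most $\bar F(x+y)$. Here $\bar F$ is the standard Gaussian tail. Since $\bar F(x+y)\le e^{-y^2/2}\bar F(x)$ for $x,y\ge0$, each error probability drops by a power of $n$. ∎

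*Proof of Theorem 1.* For each $i\in[n]$, delete index $i$ from every mode. On the remaining array, let $\hat\sigma^{(i)}$ maximize the likelihood over balanced labelings. This array follows model (1) at size $n-1$, with $\lambda=\beta_n^2$ and $\beta_n\to\beta$.

Fix a small $\zeta<(\beta-1)/4$. By Proposition 2 and (6), $\Delta(\hat\sigma^{(i)})\le\zeta s\log n$ with probability $1-n^{-\omega(1)}$. Take $\pi$, $v_a$ and $v'_b$ as in Lemma 2. Then $\hat\sigma^{(i)}$ has at most $C\zeta s$ errors. So each pair $(a,\pi_m(a))$ occurs at least $s/2$ times, and
$$|v_a-v'_{\pi_m(a)}|^2\le2\zeta\log n\quad\text{for all }a.$$

Let $a=\sigma^m_i$. The slice of $Y$ at $(m,i)$, restricted to the remaining indices, is $\beta_nv_a+z$. The pair $(a,z)$ is independent of the remaining array and its labels. Assign $(m,i)$ to the label $b$ for which $\beta_nv'_b$ is nearest to this slice.

Except with probability $O(n^{-3})$, we have $|\langle z,v_b-v'_{\pi_m(b)}\rangle|\le4\sqrt\zeta\log n$ for all $b$. In that case, if $\zeta$ is small enough, an answer other than $\pi_m(a)$ forces
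$$\langle z,v_b-v_a\rangle\ge\tfrac{t}{2}|v_b-v_a|^2\quad\text{for some }b\ne a,\qquad\text{where }t=\tfrac{1+\beta}2.$$
This is the error event of the channel with signals $tv_a$. Their Gram matrix dominates $(1-o(1))t^2G_m$. By Lemma 6, the event has probability $o(1/n)$.

Thus, with probability $1-o(1)$, every index is assigned to an estimated block that differs from its true block in at most $C\zeta s$ elements. Two indices of the same mode are then in the same true block exactly when their estimated blocks share at least $s/2$ elements. ∎

## 3. Converse bound: revealing a few labels

We prove Theorem 2. After rescaling $M$, assume that $\lambda=1$ and $\Psi(1+\varepsilon)\ge1/n$. Fix $\beta>1$ and $\eta\in(0,1/4)$ with $\beta^2\le(1+\varepsilon)(1-2\eta)$.

Suppose that exact recovery has probability at least $p_0>0$ along a subsequence. We show that slightly more information would make the conditional entropy vanish, which contradicts Lemma 5. In this section, constants may also depend on $\beta,\eta,p_0$.

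Split each mode into segments $I_1,I_2,I_3$, with $|I_1|=|I_2|=\lfloor\eta n\rfloor$. Call a labeling *regular* if every label has frequency $(1\pm\xi)/k$ in every segment. The truth is regular with probability $1-n^{-\omega(1)}$.

For a regular labeling, the partitions and the labels on $I_1$ determine all labels. Maximum likelihood is the optimal estimator of the labels given those on $I_1$. Hence there is a regular $\sigma^\circ$ such that, when it is the truth,
$$\mathbb P\big(X(\tau)\le0\text{ for all }\tau\text{ that agree with }\sigma^\circ\text{ on }I_1\big)\ge p_0/2.\tag{17}$$

For a regular $\sigma$ and $j\ge1$, let $\mathcal C_j$ be the set of labelings with blocks of size at most $2s$ that differ from $\sigma$ in exactly $j$ positions, all in $I_3$. Then $\log|\mathcal C_j|\le Cj\log n$, and
$$cj\log n\le\Delta(\tau)\le Cj\log n\qquad(\tau\in\mathcal C_j).\tag{18}$$
The upper bound is (2). For the lower bound, keep the entries that have one changed index and all other indices in $I_1$.

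**Lemma 7.** *Uniformly over regular $\sigma$ and $j\ge1$, we have $\mathbb E\max_{\mathcal C_j}X\le o(j\log n)$.*

*Proof.* For each mode and label, $\sigma^\circ$ has more indices in $I_2\cup I_3$ than $\sigma$ has in $I_3$. We can therefore reorder the indices of $\sigma^\circ$ so that:

- its revealed indices lie outside $I_3$;
- it agrees with $\sigma$ outside a set $O$ disjoint from $I_3$;
- under either labeling, $O$ contains at most $2\xi s$ indices of each label in each mode.

For $\tau\in\mathcal C_j$, apply the same $j$ changes to $\sigma^\circ$. Let $U^\circ(\tau)$ and $X^\circ(\tau)$ be the resulting quantities, with $\sigma^\circ$ as the truth. By (2), (17) and (F2),
$$\mathbb E\max_{\mathcal C_j}X^\circ\le C\sqrt{j\log n}.$$
The tensor $U(\tau)-U^\circ(\tau)$ is supported on entries that have a changed index in one mode and an index of $O$ in another. Its squared norm is therefore at most $C\xi j\log n$. By (F2) and (18), the two expected maxima differ by at most $C\sqrt\xi\,j\log n$. ∎

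Now raise $\lambda$ to $\beta^2$ and reveal the labels on $I_1\cup I_2$. Maximize the likelihood over the compatible labelings whose blocks have size at most $2s$.

By (6), (18), Lemma 7 and (F2), for regular $\sigma$ this estimator makes exactly $j\ge1$ errors with probability at most $n^{-cj}$. Its expected number of errors is thus $O(n^{-c})$. Fano's inequality for each label, with concavity of the binary entropy, gives
$$H(\sigma\mid Y,\text{revealed labels})=O(n^{-c}\log n)=o(1).$$
By Lemma 5, the same entropy is at least $(1-2\eta)\,n\Psi(1+\varepsilon)\ge1/2$. This contradiction proves Theorem 2. ∎

**Remark.** The choice $R_m=\lambda G_m$ in $\Psi$ gives the genie bound. The choice $R_m=0$ gives the counting bound, which compares the energy of the array with the entropy of the labels. Theorem 1 shows that, under (A) and (B), optimizing over all Gaussian side channels accounts for every obstruction to exact recovery.

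## A. Additional proofs

### A.1. Proof of Lemma 4: decoupling

Call mode $m$ *frozen* if $a_m=b_m$ and this label is light. Each light label is the frozen value with probability between $(1-2\theta)/k$ and $(1+\theta)/k$.

Split the expectation defining $d^2$ according to the set $T$ of modes that are not frozen. With $c$ uniform on $[k]^{T^c}$, the ratio of $d^2$ to $\sum_TJ_T$ lies between $(1-2\theta)^r$ and $(1+\theta)^r$, where
$$J_T=\mathbb E\big[(M(a_T,c)-M'(b_T,c))^2\,\mathbf 1\{c\text{ all light}\}\,\mathbf 1\{\text{no mode of }T\text{ is frozen}\}\big].$$
We have $J_\emptyset=V^2$, so $V\le Cd$. For $T\ne\emptyset$, we compare $J_T$ with the term $T$ of $d_S(M,M'';\nu)^2$. Both integrands vanish when a mode of $T$ is frozen.

*Case $|T|=1$.* The functions being squared differ by $(M'-M'')(b,c)$, and only when $b$ is light and $a\ne b$. This difference has squared norm at most $\theta V^2$.

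*Case $|T|\ge2$.* The difference consists of two terms. The first is $M(a_T,c)$ restricted to the event that $c$ is all light, no mode of $T$ is frozen, and some $a_m$ with $m\in T$ is light. The second is the same with $M'$ and $b$.

On this event $a_m\ne b_m$. Take another $m'\in T$. Either $a_{m'}$ is heavy, or it is light and differs from $b_{m'}$. The first possibility contributes at most $Ck^{-1}\log n\sum_{\rm light}f_{m,c}w_{m,c}$ to the squared norm. In the second, each value of $a_{m'}$ has probability at most $\theta/k$, so the contribution is at most $C\theta\rho(\nu)\log n$. The term with $M'$ is bounded in the same way.

The lemma follows from the triangle inequality in $L^2$. ∎

### A.2. Proof of Theorem 3

The lower bound on the entropy is Lemma 5 with $n'=n$. For the upper bound, apply Proposition 1 with $\Phi_{[r]}=\sqrt\lambda M$, all other $\Phi_T=0$ and $\mathbf R=0$. Then use (4).

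Suppose that $\Psi((1-\varepsilon)\lambda)=o(\log n)$. The entropy at $(1-\varepsilon)\lambda$ is then $o(n\log n)$. By (F1), the minimum mean square error of $M[\sigma]$ at $\lambda$ is at most $2/(\varepsilon\lambda)$ times this entropy. A posterior sample $\sigma'$ therefore has $\mathbb E\Delta(\sigma')=o(n\log n)$. It is balanced with high probability, and Lemma 2 shows that it makes $o(n)$ errors.

Conversely, given an almost exact estimator, describe $\sigma$ by a relabeling, the set of errors and their labels. This gives
$$H(\sigma\mid Y)\le rk\log k+rn\log2+o(n)\log k=o(n\log n),$$
so $\Psi(\lambda)=o(\log n)$. ∎

### A.3. Proof of Corollary 1

**Lemma 8.** *Assume (A). Suppose that $e(\lambda G_m)\le n^{-1-c}$ and $\max_akD(\lambda G_m/r)_{aa}=o(1)$ for all $m$. Then $\lambda_c\le(1+o(1))\lambda$.*

*Proof.* Rescale so that $\lambda=1$. Take error matrices $\mathbf D$ with posterior coupling $\nu$, and put $\rho=\rho(\nu)$. By (3) and (A), $\mathcal M(\mathbf D)\ge c\rho\log n$.

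Fix $\eta$, and take $S,\delta$ from Lemma 3. Let $R_m$ be the Gram matrix of
$$\chi_m(a)=\big(M_{\{m\}}(a),\ r^{-1/2}M_m^+(a),\ \mathbf 1\{a\text{ light}\}M_m^+(a)\big).$$
Then $R_m\succeq G_m/r$. On light labels, the first and third components reproduce the channel $G_m$. A posterior sample from the channel $R_m$ therefore errs with probability at most
$$2\sum_{a\text{ heavy}}D(G_m/r)_{aa}+2e(G_m)\le o(\rho)+2n^{-1-c}.$$
By Fano's inequality, $h(R_m)\le o(\rho\log n)+o(1/n)$.

We now bound $\sum_m\mathbb E_\nu\|\chi_m(a_m)-\chi_m(b_m)\|^2$, one component at a time.

- The first components give the terms $|T|=1$ of $d_S(M,M;\nu)^2$.
- The third components give at most $C\eta\rho\log n$, by (7) and (8).
- Up to the third component, $M_m^+(a)$ is the orthogonal sum of the $M_T(a,\cdot)$ over $T\ni m$ with $|T|\ge2$. Since $\mathcal M_{M_T}$ is monotone, the mean square increment of $M_T$ in coordinate $m$ alone is at most the term $T$ of $d_S^2$. Each $T$ is counted at most $r$ times, with weight $1/r$.

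By Lemma 4, the total is at most $2\mathcal M(\mathbf D)+C\sqrt\eta\,\rho\log n$. Using $R_m$ in the definition of $h^*$ gives
$$\sum_mh^*(D_m)\le\tfrac12\big(1+C\sqrt\eta+o(1)\big)\mathcal M(\mathbf D)+o(1/n),$$
uniformly in $\mathbf D$. Since $\eta$ is arbitrary, (4) proves the lemma. ∎

**Upper bounds.** A union bound gives $e(\lambda G_m)\le n^{\alpha-\lambda/4+o(1)}$.

Next fix $t>2\alpha$ and vectors $v_b$ with Gram matrix $tG_m$. Given $y=v_a+z$, the likelihoods are proportional to $\Lambda_b=\exp(\langle y,v_b\rangle-|v_b|^2/2)$. With high probability $\Lambda_a\ge n^{t/2-o(1)}$, while $\mathbb E\sum_{b\ne a}\Lambda_b\le n^{\alpha+o(1)}$. The posterior mass of $a$ thus tends to one, uniformly in $a$. This means that $kD(tG_m)_{aa}=o(1)$.

Lemma 8 now gives $\limsup\lambda_c\le\max\{4(1+\alpha),2r\alpha\}$. By (5) and Fano's inequality, $\Psi(\lambda)=o(\log n)$ for $\lambda>2r\alpha$.

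**Lower bounds.** Taking all $R_m=0$ gives $\Psi(\lambda)\ge(r\alpha-\lambda/2-o(1))\log n$. So both thresholds are at least $2r\alpha$.

Now let $8\alpha<\lambda<4(1+\alpha)$, which is possible since $\alpha<1$. Take vectors $v_b$ with Gram matrix $\lambda G_m$, and put $x=\sqrt{\lambda\log n}$ and $g_b=\langle z,v_b\rangle/x$.

For small $\eta>0$, the event $-x\le g_a\le-(1+\eta)x/2$ has probability $n^{-\lambda(1+\eta)^2/8+o(1)}$. Given such a value of $g_a$, the other $g_b$ have means $o(x)$ and covariances $\mathbf 1_{b=b'}+o(1)$. By Bonferroni's inequality, one of them exceeds $x/2$ with probability at least
$$n^{\alpha-\lambda/8-o(1)}-n^{2\alpha-\lambda/4+o(1)}=n^{\alpha-\lambda/8-o(1)}.$$
When both events occur, label $a$ is decoded incorrectly. Hence $e(\lambda G_m)\ge n^{\alpha-\lambda/4-o(1)}>1/n$, and (5) gives $\lambda_c\ge\lambda$.

**The diagonal core.** Here $G_m=(\log n)I$. Suppose that $M\circ\pi$ has $t$ nonzero entries off the diagonal. It is determined by these entries, which leaves at most $k^{rt}$ possibilities. Also, $n\|M\circ\pi-M\|^2=2ts\log n$. Thus $\log\mathcal N(u)=O(u/s)$, and (B) holds.

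**The Gaussian core.** The condition on $G_m$ follows from Bernstein's inequality and a union bound.

If $\pi$ moves $t$ labels, it moves at least $tk^{r-1}/r$ entries. Among these we can select at least $tk^{r-1}/(3r)$ disjoint pairs $\{a,\pi(a)\}$. A chi-square bound gives $n\|M\circ\pi-M\|^2\ge cts\log n$, except with probability $e^{-ctk^{r-1}}$. There are at most $(rk^2)^t$ such $\pi$, so with high probability this bound holds for all $\pi$. Again $\log\mathcal N(u)=O(u/s)$. ∎
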